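# The memory cost of a latent representation in multitask adaptation over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose tasks share a latent subspace can track them better by cooperating, provided that they know the subspace. We determine the best tracking error when the subspace is unknown and the joint state of the network is limited to $B$ bits. We consider a fixed number of agents, white Gaussian regressors, random-walk drift, and a filter length $L\to\infty$. The common and node-specific subspaces both have growing dimension, and $L\log L\ll B\ll L^2$. In this regime, drift confined to an unknown subspace of dimension $p$ acts like isotropic drift whose power is multiplied by $4^{-B/(pL)}$. For statistically identical agents, this gives the minimum time-averaged mean-square deviation in closed form. For unequal agents, it gives the minimum of an explicit weighted sum of deviations. The lower bound covers all strategies, including nonlinear and centralized ones. A diffusion strategy attains it on every connected graph over polynomial horizons, after a learning phase of polynomial length, with no restriction on computation.

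## I. Introduction

Adaptive networks consist of agents that learn from streaming data and exchange estimates with their neighbors. Diffusion strategies let them follow drifting parameters while storing only a few vectors each [2]. In multitask networks the agents have distinct but related parameters, and cooperation must be matched to the relation between them. This is often done by regularization [3], [4]. Tracking bounds for such strategies appear in [5], and the learning of task graphs is studied in [6].

Chen, Richard and Sayed [1], following the batch model of [7], describe the relation differently. All tasks have the same component in a latent subspace and differ in its complement. Their agents know this subspace and combine estimates only inside it. They leave open the problem of estimating the subspace online.

Two lines of work bear on that problem. The first gives statistical rates for estimating a shared subspace from stored data [8]–[10]. The second proves that limited memory slows learning [11]–[13]. For noiseless Gaussian regression, it now shows that subquadratic memory forces order $L\log(1/\epsilon)$ samples to reach accuracy $\epsilon$ [14]. These results do not say how much of the benefit of a representation survives when the network cannot store it accurately. That question is natural for adaptive filters, since a subspace is a much larger object than a weight vector.

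The contributions of this work are as follows. They hold under Assumptions 1 and 2 below.

- We prove a lower bound on the tracking error of every strategy with $B$ bits of state. It holds however long the strategy has been running, and whether or not the strategy represents a subspace explicitly.
- We construct a diffusion strategy that learns a compressed subspace from the data and meets this bound, including the constant. Each bit per entry of a basis of the subspace removes 6 dB of the drift in it. To our knowledge, no exact trade-off between memory and error was known for this problem.
- For identical agents and a node-specific subspace of dimension $s$, with $\log L\ll s\ll L$, we show that ignorance of the subspace is asymptotically free if and only if $B/(sL)\to\infty$.

Several ingredients are borrowed. Balancing the entropy created by drift against the information acquired is standard in control under rate constraints [17]. We adapt Rioul's transport proof of the entropy power inequality [18], and we weaken dependence by conditioning on extra samples as in [19], [20]. Independent posterior samples are a standard Bayesian device, and their role here resembles that of high moments in memory lower bounds such as [12]. The learning phase combines the streaming power method [15] with sphere coverings [16].

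Section II formulates the problem, and Section III presents the algorithms. Section IV proves the matching bounds. Section V evaluates them on an example, and Section VI concludes.

**Notation.** All quantities are real. Regressors are row vectors and other vectors are columns. The canonical basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $e_0$ is the all-ones vector. The neighborhood of agent $k$ is $\mathcal N_k$. Discrete entropy $H$, differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The entropy power of $y\in\mathbb R^L$ is
$$\operatorname{ep}(y\mid\mathcal F)=\frac{L}{2\pi e}\,e^{2h(y\mid\mathcal F)/L}.$$
It is at most $\mathbb E\|y-\hat y\|^2$ for every $\mathcal F$-measurable $\hat y$. The letters $c,c'$ denote positive constants that depend only on the fixed parameters of the network.

## II. Multitask tracking with an unknown latent subspace

### A. Data model

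Consider a connected network of $N$ agents. At time $n$, agent $k$ observes $x_{k,n}$ and
$$d_k(n)=x_{k,n}w^o_{k,n}+z_k(n).\tag{1}$$
Let $\Theta\subset\mathbb R^L$ be an unknown subspace of dimension $M$, with orthogonal projector $P_\Theta$, and let $P_\perp=I-P_\Theta$. The tasks start from zero and evolve as
$$w^o_{k,n}=w^o_{k,n-1}+\sqrt{\frac{q_0}{LM}}\,P_\Theta\, g_{0,n}+\sqrt{\frac{q_k}{L(L-M)}}\,P_\perp\, g_{k,n}.\tag{2}$$
At every instant they therefore agree on $\Theta$, as in [1]. We write $W^o_n=[w^o_{1,n},\dots,w^o_{N,n}]$.

**Assumption 1** (Independent Gaussian data). The vectors $x_{k,n}^\top$ and $g_{k,n}$ are standard Gaussian, and $z_k(n)$ is centered Gaussian with variance $\sigma_k^2$. They are independent of each other and of $\Theta$. The network and the positive numbers $\sigma_k^2,q_0,\dots,q_N$ are fixed.

The drift energy per step is of order $1/L$. With this scaling, the tracking error of LMS is comparable to the noise power.

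### B. Strategies with finite memory

A *$B$-bit strategy* has a state $S_n$ that takes at most $2^B$ values. The state is a function of $S_{n-1}$ and of the data of all agents at time $n$. The estimates $w_{k,n}$ are functions of $S_n$.

These functions need only be measurable. They may depend on $n$, on an independent random seed, and on all model parameters except $\Theta$. Since $S_n$ is the joint state of the network, information replicated at several agents is counted once. Performance is measured by the mean-square deviation
$$\mathrm{MSD}_k(n)=\mathbb E\|w^o_{k,n}-w_{k,n}\|^2 .$$

**Assumption 2** (Long filters). As $L\to\infty$, we have $s=\min(M,L-M)\to\infty$, $B/(L\log L)\to\infty$ and $B/L^2\to0$. Moreover,
$$\frac{B}{LM}\to\rho_0<\infty,\qquad \frac{B}{L(L-M)}\to\rho_1<\infty .$$

Let $\rho=\max(\rho_0,\rho_1)$. If $\rho>0$, then $s=o(L)$ and the other exponent is zero. In that case, $\Pi$ denotes whichever of $P_\Theta$ and $P_\perp$ has rank $s$.

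### C. The performance limit

Define the effective drift powers and their covariance by
$$\bar q_0=4^{-\rho_0}q_0,\qquad \bar q_k=4^{-\rho_1}q_k\ \ (k\ge1),\qquad Q=\sum_{k=0}^N\bar q_k\,e_ke_k^\top .\tag{3}$$
Consider the following equation for an $N\times N$ matrix $P$:
$$PD^{-1}P=Q,\qquad D=\operatorname{diag}\{\tau_1,\dots,\tau_N\},\qquad \tau_k=\sigma_k^2+P_{kk}.\tag{4}$$

**Lemma 1.** Equation (4) has a unique positive definite solution.

The proof is in Appendix A. We denote the columns of $P$ by $p_k$, and set
$$E_k=P_{kk},\qquad \omega_k=\frac{\tau_k+\sigma_k^2}{\tau_k^2}.\tag{5}$$
We shall show that the errors $E_k$ are attainable, and that $\sum_k\omega_kE_k$ cannot be improved.

## III. Solution algorithms

The strategy first learns a coarse description of the smaller subspace, which we call the dictionary. It then uses the dictionary for tracking. If $\rho=0$, the first phase is omitted and we set $\hat\Pi=0$.

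### A. Learning the dictionary

During this phase, every agent runs non-cooperative LMS with step size $1/L$. Let $q=q_0$ if $\Pi=P_\Theta$, and $q=q_1$ otherwise. Agent 1 forms a *sample* $y$ by taking the change in its estimate over $T=L^{11}$ steps and multiplying it by $\sqrt{Ls/(qT)}$. Successive samples use disjoint periods.

Only one direction at a time is held accurately. We reserve $B_0=O(L\log L)=o(B)$ bits for such working variables.

> **Algorithm 1: Learning a compressed subspace**
>
> For $j=1,\dots,s$, let $F_j=I-\sum_{i<j}\hat u_i\hat u_i^\top$ and proceed as follows.
>
> 1. Set $v=F_jy$, using a new sample.
> 2. Repeat $L^2$ times: replace $v$ by the average of $F_j\,y\,(y^\top v)$ over $L^{10}$ new samples.
> 3. Take a fixed set of $2^{\lfloor (B-B_0)/s\rfloor}$ points that covers the unit sphere of $\operatorname{range}F_j$ with the smallest possible radius. Let $\hat u_j$ be its point nearest to $v/\|v\|$.
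> 4. Store the index of $\hat u_j$, relay it to all agents, and discard $v$.
>
> Return the projector $\hat\Pi=\sum_{j\le s}\hat u_j\hat u_j^\top$.

The set in step 3 is determined by the earlier indices, so the indices determine $\hat\Pi$. The phase lasts $o(L^{24})$ steps. We have not optimized this duration.

### B. Diffusion with the dictionary

Let $F=I-\hat\Pi$. Let $A=[a_{\ell k}]$ be a primitive doubly stochastic combination matrix for the network. Agent $k$ holds a vector $f_k$ in the range of $\hat\Pi$, and an $L\times N$ matrix $\Psi_k$ that estimates $FW^o_n$.

> **Algorithm 2: Adapt-then-combine diffusion LMS with a compressed subspace**
>
> **Initialization.** Relay one snapshot $W$ of the $N$ LMS estimates to all agents. Set $\Psi_k=FW$ and $f_k=\hat\Pi We_k$. If $\rho=0$, start at time zero with $W=0$.
>
> **Iteration.** With $\mu=(sL)^{-1/2}$ and $\varepsilon_k(n)=d_k(n)-x_{k,n}w_{k,n-1}$, compute
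> $$\begin{aligned}
> f_{k,n}&=f_{k,n-1}+\mu\,\hat\Pi x_{k,n}^\top\varepsilon_k(n),\\
> \Phi_{k,n}&=\Psi_{k,n-1}+\frac{N}{L\tau_k}\,Fx_{k,n}^\top\varepsilon_k(n)\,p_k^\top,\\
> \Psi_{k,n}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\Phi_{\ell,n},\\
> w_{k,n}&=f_{k,n}+\Psi_{k,n}e_k .
> \end{aligned}$$

The low-dimensional component $f_k$ is tracked quickly and locally. The remaining components are coupled through $P$. If $\hat\Pi=P_\perp$ and $Q=q_0e_0e_0^\top$, all columns of $\Psi_k$ receive the same update. The recursion then has the form of Algorithm 1 of [1], with a separate step size in each subspace.

## IV. Performance analyses

### A. Mean-square behavior of the algorithms

**Theorem 1** (Achievable MSD). Let Assumptions 1 and 2 hold, and fix $\nu>25$. For large $L$, Algorithms 1 and 2 can be implemented as a $B$-bit strategy such that
$$\mathrm{MSD}_k(n)\le E_k+o(1)$$
for every $k$, uniformly over all subspaces $\Theta$ and all $L^{25}\le n\le L^\nu$.

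*Proof.* We first take the working variables to be exact.

*Step 1: quality of the dictionary.* Suppose that $\rho>0$. One LMS step multiplies the mean-square error by $1-1/L+2/L^2$ and adds $O(1/L)$, so this error stays bounded. Each sample is therefore $y=y^o+y'$, where $\mathbb E\|y'\|^2\le cL^{-9}$. The vectors $y^o$ are independent and centered Gaussian, with covariance
$$R=\Pi+\vartheta(I-\Pi),\qquad \vartheta=O(s/L).$$
Since $\mathbb E\|y^o\|^4\le cL^2$, each average $\hat R$ of $L^{10}$ matrices $yy^\top$ satisfies $\mathbb E\|\hat R-R\|\le cL^{-4}$.

Fix $j$, and let $v_0$ be the vector in step 1 of the algorithm. We have $\|v_0\|^2=O_P(L)$ and $0\preceq F_jRF_j\preceq I$. The $L^2$ perturbations $\|\hat R-R\|$ sum to $O_P(L^{-2})$. Hence the final $v$ differs by $O_P(L^{-3/2})$ from
$$\bar v=(F_jRF_j)^{L^2}v_0 .$$
Since $(1-\lambda)\lambda^{2L^2}\le L^{-2}$ on $[0,1]$,
$$(1-\vartheta)\|(I-\Pi)\bar v\|^2=\bar v^\top(I-F_jRF_j)\bar v=O_P(1/L).$$

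The ranges of $F_j$ and $\Pi$ share a unit vector $u$, because $j-1<s$. This vector is fixed by $F_jRF_j$, so $\|\bar v\|\ge|u^\top v_0|$. Moreover, $u^\top v_0$ is standard Gaussian up to $o_P(1)$. Thus $\|(I-\Pi)v\|/\|v\|\to0$ in probability, uniformly in $j$ and $\Theta$.

We now use the covering theorem [16]: for fixed $\gamma\in(0,1)$, the unit sphere of $\mathbb R^d$ is covered by $(1-\gamma)^{-d/2}e^{o(d)}$ caps $\{v:\hat u^\top v\ge\sqrt\gamma\}$. Each index has $(\rho+o(1))L$ bits. Therefore $\|\Pi\hat u_j\|^2\ge1-4^{-\rho}-o_P(1)$, and
$$\mathbb E\operatorname{trace}(F\Pi)\le(4^{-\rho}+o(1))\,s .$$
By (2), any later increment $\Delta W$ of $W^o_n$ satisfies
$$L\,\mathbb E\{\Delta W^\top F\,\Delta W\}\preceq Q+o(1)I.\tag{6}$$
This also holds when $\rho=0$.

*Step 2: two negligible errors.* Count time from the start of Algorithm 2. Let $\bar\Psi_n$ be the average of the matrices $\Psi_{k,n}$. Write
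$$v_{k,n}=w^o_{k,n}-w_{k,n-1}=V_ne_k+r_{k,n}+\tilde f_{k,n},$$
where
$$V_n=FW^o_n-\bar\Psi_{n-1},\qquad r_{k,n}=(\bar\Psi_{n-1}-\Psi_{k,n-1})e_k,\qquad \tilde f_{k,n}=\hat\Pi v_{k,n}.$$
Let $m^*<\infty$ be the maximum of $\mathbb E\|v_{k,n}\|^2$ over all agents and the whole horizon.

We have $x_{k,n}^\top\varepsilon_k(n)=v_{k,n}+\xi_{k,n}$. Given the past and $W_n^o$, the vectors $\xi_{k,n}$ are independent and centered, with covariance
$$(\sigma_k^2+\|v_{k,n}\|^2)I+v_{k,n}v_{k,n}^\top .$$
Each increment $\Phi_{k,n}-\Psi_{k,n-1}$ thus has mean square at most $c(1+m^*)/L$. The vector $r_{k,n}$ is a geometrically weighted sum of columns of these increments, since $A^i$ tends geometrically to $e_0e_0^\top/N$. Hence
$$\mathbb E\|r_{k,n}\|^2\le c(1+m^*)/L.\tag{7}$$

If $\rho=0$, then $\tilde f_{k,n}=0$. Otherwise,
$$\mathbb E\|\tilde f_{k,n+1}\|^2\le(1-\mu)^2\,\mathbb E\|\tilde f_{k,n}\|^2+\mu^2(s+1)(\sigma_k^2+m^*)+c/L .$$
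In both cases,
$$\mathbb E\|\tilde f_{k,n}\|^2\le\chi_n+o(1)(1+m^*),\tag{8}$$
where $\chi_n=c(1-\mu)^n$ if $\rho>0$, and $\chi_n=0$ otherwise. Note that $\sum_n\chi_n=o(L)$.

*Step 3: the main error.* Since $A$ is doubly stochastic,
$$V_{n+1}=V_n\Big(I-\frac{D^{-1}P}{L}\Big)-\frac1L\sum_k\frac{(r_{k,n}+F\xi_{k,n})\,p_k^\top}{\tau_k}+F\Delta W .$$
Suppose that $\mathbb E\{V_n^\top V_n\}\preceq\alpha P$ with $\alpha\ge1$. By (7) and (8),
$$\mathbb E\|v_{k,n}\|^2\le\alpha E_k+\chi_n+o(1)(\alpha+m^*).\tag{9}$$
Let $Q_\sigma=\sum_k\sigma_k^2p_kp_k^\top/\tau_k^2$. Equation (4) gives
$$\sum_k(\sigma_k^2+\alpha E_k)\frac{p_kp_k^\top}{\tau_k^2}=\alpha Q-(\alpha-1)Q_\sigma .$$
Separate the terms $r_{k,n}$ by Young's inequality with parameter $L^{-3/2}$, and use (6). This yields
$$\mathbb E\{V_{n+1}^\top V_{n+1}\}\preceq\alpha P-\frac{\alpha-1}{L}(Q+Q_\sigma)+\frac{c\chi_n+o(1)(\alpha+m^*)}{L}\,I .$$
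The initial error is bounded, and $Q\succeq c'P$. By induction, we may take at time $n$ a value
$$\alpha\le1+ce^{-c'n/(2L)}+o(1)(1+m^*).$$
Then (9) gives $m^*\le c+o(1)m^*$, so $m^*$ is bounded. It follows that $\mathbb E\|v_{k,n}\|^2\le E_k+o(1)$ for $n\ge L^2$. Finally, $\mathrm{MSD}_k(n)\le\mathbb E\|v_{k,n+1}\|^2$.

*Step 4: finite precision.* Round each working entry to a multiple of $L^{-20}$, and project stored vectors back onto their subspaces when they are read. These perturbations are absorbed by the error terms above.

The LMS and tracking variables have polynomially bounded second moments up to time $L^\nu$. By Chebyshev's inequality and a union bound, a large enough polynomial range makes their overflow probability at most $L^{-4\nu}$. After such an overflow the strategy outputs zero. By the Cauchy–Schwarz inequality, this adds $o(1)$ to the MSD.

In each stage of Algorithm 1, the vector $v$ overflows or vanishes with probability $o(1)$. An arbitrary index is then stored, which preserves (6). There are $O(L)$ working entries of $O(\log L)$ bits each, so $B_0=O(L\log L)$ suffices. ∎

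### B. Three information inequalities

The first inequality limits how much a description of a subspace can say about a new vector drawn from it. It is the source of the factors $4^{-\rho_0}$ and $4^{-\rho_1}$.

**Lemma 2.** Let $\Pi'$ be a uniformly distributed orthogonal projector of rank $p$ in $\mathbb R^L$. Given $\Pi'$, let $y$ be independent of $\mathcal F$ and centered Gaussian with covariance $(q/p)\Pi'$. Then $I(y;\mathcal F)\le I(\Pi';\mathcal F)/p$, and
$$\operatorname{ep}(y\mid\mathcal F)\ge q\exp\Big(-\frac{2I(\Pi';\mathcal F)}{pL}-O\Big(\frac1p+\frac{\log L}{L}\Big)\Big).$$

The tasks and their increments are dependent through $\Theta$. We therefore need an entropy power inequality that tolerates dependence.

**Lemma 3.** Let $x,y\in\mathbb R^L$ have finite second moments. Given $\mathcal G$, suppose that each has a smooth positive density and finite entropy. If $I(x;y\mid\mathcal G)\le\iota$, then
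$$h(x+y\mid\mathcal G)-h(x\mid\mathcal G)\ge\frac L2\log\Big(1+\frac{\operatorname{ep}(y\mid\mathcal G)}{\operatorname{ep}(x\mid\mathcal G)}\Big)-\iota-\sqrt{L\iota}.$$

The third inequality bounds the information that a strategy retains from a block of data. Set
$$K=\lceil\sqrt B\,\rceil,\qquad \beta_k(a)=\frac{a}{\sigma_k^2+a}.$$
Assumption 2 gives $K\to\infty$, $K=o(L)$ and $B/K=o(L)$.

A *record at time $n$* consists of the following objects.

- A $\sigma$-field $\mathcal F$ that contains $S_n$. It is generated by a function of $\Theta$, the variables up to time $n$, and independent randomness.
- For each $k$, an $\mathcal F$-measurable affine subspace $\mathcal A_k\subset\mathbb R^L$ of dimension less than $K$, with an $\mathcal F$-measurable base point $o_k\in\mathcal A_k$.

The *radius* of the record is $\max_k\mathbb E\|w^o_{k,n}-o_k\|^2$. Its *potential* is
$$\Lambda=\sum_k\mathbb E\log\Big(1+\frac{\operatorname{dist}^2(w^o_{k,n},\mathcal A_k)}{\sigma_k^2}\Big)\ge0 .$$

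**Lemma 4.** Let Assumptions 1 and 2 hold, and consider a deterministic $B$-bit strategy. Fix $\delta\in(0,1)$ and let $b=\lfloor\delta L\rfloor$. Every record $(\mathcal F,\Lambda)$ at time $n$ extends to a record $(\mathcal F',\Lambda')$ at time $n+b$ with these properties.

1. The field $\mathcal F'\supset\mathcal F$ is produced from $\mathcal F$, the data of the block, and independent randomness.
2. The new radius is at most $2\max_k\mathbb E\|w^o_{k,n+b}-\hat w_k\|^2$ for any $\mathcal F$-measurable vectors $\hat w_k$.
3. Uniformly over $n$, strategies, and records of bounded radius,
$$I(W^o_{n+b};\mathcal F'\mid\mathcal F)\le\frac b2\Big[\sum_k\beta_k(\mathrm{MSD}_k(n))+\Lambda-\Lambda'+c\sqrt\delta\Big]+o(L).\tag{10}$$

Lemmas 2–4 are proved in Appendices B–D. The potentials in (10) telescope over successive blocks. On average, an observation made at error level $a$ thus contributes at most about $\frac12\beta_k(a)$ nats. Without a memory limit, the corresponding bound is $\frac12\log(1+a/\sigma_k^2)$.

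### C. A lower bound for all strategies

**Theorem 2** (Minimum MSD). Let Assumptions 1 and 2 hold, and let $\Theta$ be uniformly distributed. For every $B$-bit strategy and every time interval $\mathcal T$ with $|\mathcal T|/L\to\infty$,
$$\frac1{|\mathcal T|}\sum_{n\in\mathcal T}\sum_{k=1}^N\omega_k\,\mathrm{MSD}_k(n)\ge\sum_{k=1}^N\omega_kE_k-o(1).\tag{11}$$
The interval may start arbitrarily late.

*Proof.* We may assume that the left side is finite. By fixing a seed that does no worse than average, we may also assume that the strategy is deterministic. Let $W_n=[w_{1,n},\dots,w_{N,n}]$ and
$$\Sigma_n=\mathbb E\{(W^o_n-W_n)^\top(W^o_n-W_n)\}.$$

Fix a large integer $t$, and put $\delta=t^{-3}$ and $b=\lfloor\delta L\rfloor$. Consider instants $n_m=n_0+mb$ in $\mathcal T$, for $0\le m\le t^4$, with $\operatorname{trace}\Sigma_{n_0}\le t$. We let $L\to\infty$ with $t$ fixed. Constants $c_t$ and terms $o(\cdot)$ may depend on $t$, but not on $n_0$ or on the strategy. Throughout these blocks, the fixed estimate $W_{n_0}$ has mean-square error at most $ct$.

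*Step 1: smoothing.* Let $y_{m,0}$ be the sum of the common increments in block $m$. Let $y_{m,k}$ be the sum of the node-specific increments of agent $k$. Then
$$W^o_{n_m}=W^o_{n_{m-1}}+\sum_{k=0}^Ny_{m,k}e_k^\top .$$
Add independent Gaussian noise of variance $t^{-6}/L$ to every entry of $W^o_{n_0}$ and of each $y_{m,k}$. Call the results $\tilde W_0$ and $\tilde y_{m,k}$, and define
$$\tilde W_m=\tilde W_{m-1}+\sum_{k=0}^N\tilde y_{m,k}e_k^\top .$$
The total added noise has mean square at most $ct^{-2}$. It does not affect the data.

*Step 2: weakening the dependence.* Let $\Xi$ collect $\tilde W_0$, all the $\tilde y_{m,k}$, and all the data of these blocks. Apart from the regressors, $\Xi$ has at most $c_tL$ entries, each of which carries independent Gaussian noise. Center $\tilde W_0$ and the measurements using $W_{n_0}$. The average signal-to-noise ratio of the entries is then at most $c_t$. The Gaussian maximum-entropy bound gives
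$$I(\Theta;\Xi\mid S_{n_0})\le c_tL.\tag{12}$$

Let $J=\lceil\sqrt s\,\rceil$. Draw copies $Y^1,\dots,Y^J$ of $(\tilde y_{1,0},\dots,\tilde y_{1,N})$ that are independent of each other and of everything else, given $\Theta$. By the chain rule and (12),
$$\sum_{j=0}^{J-1}I(Y^{j+1};\Xi\mid S_{n_0},Y^1,\dots,Y^j)\le c_tL .$$
Choose $j$ for which the summand is at most $c_tL/J=o(L)$. Let $\mathcal F_0$ be generated by $S_{n_0},Y^1,\dots,Y^j$.

With $\mathcal A_k=\{w_{k,n_0}\}$, this defines a record whose potential satisfies $\Lambda_0\le c\log t$. Repeated use of Lemma 4 gives records $(\mathcal F_m,\Lambda_m)$ at the times $n_m$. They all have radius at most $ct$.

Each copy carries at most $c_tL$ nats about $\Theta$, by the argument used for (12). Therefore
$$I(\Theta;\mathcal F_m)\le B\log2+c_t(1+J)L=B\log2+o(sL).$$
Apply Lemma 2 to $P_\Theta$ and to $P_\perp$. Since added noise can only increase entropy,
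$$\operatorname{ep}(\tilde y_{m,k}\mid\mathcal F_{m-1})\ge\delta\bar q_k-o(1),\qquad 0\le k\le N.\tag{13}$$

*Step 3: entropy created by the drift.* Add the $N+1$ increments of block $m$ one at a time. Before increment $k$, the current matrix is
$$U=\tilde W_{m-1}+\sum_{i<k}\tilde y_{m,i}e_i^\top .$$
Let $Z_{<m}$ denote the data of the earlier blocks. By property 1 of Lemma 4,
$$I(\tilde y_{m,k};U\mid\mathcal F_{m-1})\le I(\tilde y_{m,k};U,Z_{<m}\mid\mathcal F_0).$$
Given $\Theta$, the vector $\tilde y_{m,k}$ is independent of $(U,Z_{<m},\mathcal F_0)$. On the right side we may therefore replace it by component $k$ of $Y^{j+1}$. Since $(U,Z_{<m})$ is a function of $\Xi$, we obtain
$$I(\tilde y_{m,k};U\mid\mathcal F_{m-1})=o(L).\tag{14}$$

Put $\Gamma_m=\Sigma_{n_{m-1}}+I/t$. The new increments and the added noise are uncorrelated with the estimation error. Hence, for large $t$,
$$\mathbb E\{(U-W_{n_{m-1}})^\top(U-W_{n_{m-1}})\}\preceq\Gamma_m .$$
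Let $\kappa=e_k^\top\Gamma_m^{-1}e_k\le Nt$ and $x=U\Gamma_m^{-1}e_k/\kappa$. Let $\mathcal G$ be generated by $\mathcal F_{m-1}$ and the vectors $Ua$ with $a\perp e_k$.

Adding $\tilde y_{m,k}e_k^\top$ to $U$ leaves these vectors unchanged and replaces $x$ by $x+\tilde y_{m,k}$. The resulting increase of $h(U\mid\mathcal F_{m-1})$ is thus
$$h(x+\tilde y_{m,k}\mid\mathcal G)-h(x\mid\mathcal G).$$
We have $\operatorname{ep}(x\mid\mathcal G)\le1/\kappa$. By (14), $I(x;\tilde y_{m,k}\mid\mathcal G)=o(L)$, and (13) remains true with $\mathcal G$ in place of $\mathcal F_{m-1}$. The smoothing provides the regularity required by Lemma 3. The increase is therefore at least
$$\frac L2\log(1+\delta\bar q_k\kappa)-o(L)\ge\frac b2\Big(\bar q_k\kappa-\frac ct\Big)-o(L).$$
Summing over $k$ gives
$$h(\tilde W_m\mid\mathcal F_{m-1})-h(\tilde W_{m-1}\mid\mathcal F_{m-1})\ge\frac b2\Big[\operatorname{trace}(Q\Gamma_m^{-1})-\frac ct\Big]-o(L).\tag{15}$$

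*Step 4: entropy balance.* Let $h_m=h(\tilde W_m\mid\mathcal F_m)$. The noise added in Step 1 is independent of the tasks and records. Hence
$$h_m\ge h(\tilde W_m\mid\mathcal F_{m-1})-I(W^o_{n_m};\mathcal F_m\mid\mathcal F_{m-1}).$$
The added noise bounds $h_0$ from below, and the error of $W_{n_0}$ bounds $h_{t^4}$ from above. These bounds give $h_{t^4}-h_0\le cL\log t$.

Now sum (10) and (15) over the blocks, and divide by $bt^4/2\sim tL/2$. The potentials telescope, and we obtain
$$\frac1{t^4}\sum_{m=1}^{t^4}\Big[\sum_k\beta_k(\mathrm{MSD}_k(n_{m-1}))-\operatorname{trace}(Q\Gamma_m^{-1})\Big]\ge-\frac{c\log t}{t}-o(1).\tag{16}$$

*Step 5: from entropy to MSD.* By concavity,
$$\beta_k(a)\le\frac{E_k}{\tau_k}+\frac{\sigma_k^2}{\tau_k^2}(a-E_k).$$
For any $\Gamma\succ0$, we have $\operatorname{trace}\{D^{-1}(P-\Gamma)\Gamma^{-1}(P-\Gamma)\}\ge0$. Expanding this and using (4) gives
$$\operatorname{trace}(Q\Gamma^{-1})\ge\sum_k\frac{2E_k-\Gamma_{kk}}{\tau_k}.$$
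The bracket in (16) is therefore at most $\sum_k\omega_k(\mathrm{MSD}_k(n_{m-1})-E_k)+c/t$. It follows that
$$\frac1{t^4}\sum_{m=0}^{t^4-1}\sum_k\omega_k\mathrm{MSD}_k(n_m)\ge\sum_k\omega_kE_k-\frac{c\log t}{t}-o(1).\tag{17}$$

If the left side of (11) exceeds $\sum_k\omega_kE_k$, there is nothing to prove. Otherwise, Markov's inequality shows that all but a fraction $c/t+o(1)$ of the instants of $\mathcal T$ can serve as $n_0$. Sum (17) over these instants. Each $n\in\mathcal T$ receives total weight at most one. Letting $L\to\infty$ and then $t\to\infty$ proves (11). ∎

### D. Networks of identical agents

Suppose now that $\sigma_k^2=\sigma^2$ and $q_k=q_1$ for all $k\ge1$. The *network MSD* is the average of $\mathrm{MSD}_k(n)$ over the agents and over an interval $\mathcal T\subset[L^{25},L^\nu]$ with $|\mathcal T|/L\to\infty$.

**Corollary 1** (Exact trade-off). Under Assumptions 1 and 2, the smallest network MSD of a $B$-bit strategy, for either worst-case or uniformly distributed $\Theta$, converges to
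$$\zeta=\frac{\phi^2}{2}+\sqrt{\frac{\phi^4}{4}+\sigma^2\phi^2},\tag{18}$$
where
$$\phi=\frac{\sqrt{N4^{-\rho_0}q_0+4^{-\rho_1}q_1}+(N-1)\sqrt{4^{-\rho_1}q_1}}{N}.$$

*Proof.* By uniqueness and symmetry, $D=\tau I$ and $P=\sqrt\tau\,Q^{1/2}$. The diagonal entries of $Q^{1/2}$ equal $\phi$, so $E_k^2=\phi^2(\sigma^2+E_k)$. The weights $\omega_k$ are equal, and Theorems 1 and 2 apply. ∎

**Corollary 2** (Cost of not knowing the subspace). Let Assumption 1 hold, with $s=L-M$, $\log L\ll s\ll L$ and $L\log L\ll B\ll L^2$. If $\Theta$ is supplied at no memory cost, the smallest network MSD converges to the value $\zeta_\infty$ given by (18) with $\phi=\sqrt{q_0/N}$. Without this knowledge, $\zeta_\infty+o(1)$ is attainable for all $\Theta$ if and only if $B/(sL)\to\infty$.

*Proof.* For the lower bound with known $\Theta$, repeat the proof of Theorem 2 with $\mathcal F_0$ generated by $S_{n_0}$ and $\Theta$. The information in (14) is then zero. The conditional covariance of $\tilde y_{m,0}$ gives
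$$\operatorname{ep}(\tilde y_{m,0}\mid\Theta)\ge(bq_0/L)^{M/L}\,t^{-6s/L}=\delta q_0-o(1).$$
Thus (13) holds with $\bar q_0=q_0$ and with $\bar q_k=0$ for $k\ge1$. Step 5 applies with $P=\zeta_\infty e_0e_0^\top$, which solves (4) for this $Q$.

For the upper bound, run Algorithm 2 with $\hat\Pi=P_\perp$ and the gains for any finite $\rho_1$. Inequality (6) holds, so Steps 2–4 of Theorem 1 apply. Then let $\rho_1\to\infty$.

Finally, (18) decreases strictly to $\zeta_\infty$ as $\rho_1\to\infty$. If $B/(sL)\to\infty$, apply Corollary 1 with $\lfloor\rho_1sL\rfloor$ bits and $\rho_1$ arbitrarily large. Otherwise, apply it along a subsequence on which $B/(sL)$ has a finite limit. ∎

## V. Numerical illustration

Take $N=12$, $\sigma^2=0.2$, $q_0=0.01$ and $q_1=0.1$, with a small node-specific subspace. The table evaluates the limit (18). It does not report simulations.

| Bits per basis entry, $\rho_1$ | 0 | 1 | 2 | 4 | 8 | $\Theta$ known |
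|---|---|---|---|---|---|---|
| Minimum MSD (dB) | −6.8 | −10.2 | −12.9 | −16.5 | −18.6 | −18.8 |

Here the subspace is worth 12 dB. Two bits per entry recover about half of this gain, and eight bits recover almost all of it. With $o(sL)$ bits, no strategy recovers any of it in the limit.

## VI. Conclusion and perspectives

For long filters with white Gaussian inputs and subquadratic memory, we determined what an unknown latent subspace is worth to an adaptive network. Memory acts only through the effective drift (3). An optimal strategy learns a coarse dictionary, tracks inside it locally, and diffuses the remainder.

The results do not cover colored regressors, memory of order $L^2$, or a growing number of agents. For unequal agents, they identify one point of the Pareto boundary, and we do not claim that each $E_k$ is separately minimal. Algorithm 1 also has a long learning phase and searches an exponentially large codebook. Reaching the same limit quickly and with little computation remains open.

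## Appendix A: Proof of Lemma 1

For a given positive vector $\tau$, the equation $PD^{-1}P=Q$ is equivalent to $PQ^{-1}P=D$. Its only positive definite solution is
$$P(\tau)=Q^{1/2}(Q^{-1/2}DQ^{-1/2})^{1/2}Q^{1/2}.$$
This map is continuous and monotone, because the square root is operator monotone. It also satisfies $P(a\tau)=\sqrt a\,P(\tau)$.

The iteration $\tau_k\leftarrow\sigma_k^2+P_{kk}(\tau)$, started from $\tau_k=\sigma_k^2$, is therefore increasing and bounded. Its limit solves (4).

Suppose that $\tau$ and $\tau'$ are two solutions with $a=\max_k\tau_k/\tau_k'>1$. Then $\tau_k\le\sigma_k^2+\sqrt a\,P_{kk}(\tau')<a\tau_k'$ for every $k$, which is a contradiction. ∎

## Appendix B: Proof of Lemma 2

Realize $\Pi'$ as the projector onto the span of independent standard Gaussian vectors $g_1,\dots,g_p$. Choose them to be conditionally independent of $\mathcal F$ given $\Pi'$.

Given $\Pi'$, each $g_i/\|g_i\|$ is uniform on the unit sphere of its range, by rotation invariance. The same is true of $y/\|y\|$. Moreover, $\|y\|$ is independent of $(y/\|y\|,\Pi',\mathcal F)$. Hence
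$$I(y;\mathcal F)=I(g_i/\|g_i\|;\mathcal F)\le I(g_i;\mathcal F)$$
for every $i$. Since the $g_i$ are independent,
$$p\,I(y;\mathcal F)\le\sum_iI(g_i;\mathcal F)\le I(g_1,\dots,g_p;\mathcal F)=I(\Pi';\mathcal F).$$

For the second claim, scale so that $q=1$. The law of $y$ is rotation invariant, so
$$h(y)=\log|\mathbb S^{L-1}|+h(\|y\|)+(L-1)\,\mathbb E\log\|y\|.$$
Here $p\|y\|^2$ is chi-square with $p$ degrees of freedom. The three terms are, respectively, $\frac L2\log(2\pi e/L)+O(\log L)$, $O(\log L)$ and $O(L/p)$. Subtracting $I(y;\mathcal F)$ gives the result. ∎

## Appendix C: Proof of Lemma 3

All entropies in this proof are conditional on $\mathcal G$. Let
$$\lambda=\frac{\operatorname{ep}(x)}{\operatorname{ep}(x)+\operatorname{ep}(y)}.$$
Then $x/\sqrt\lambda$ and $y/\sqrt{1-\lambda}$ have the same entropy $h^*$. The corresponding entropy power is $\operatorname{ep}(x)+\operatorname{ep}(y)$.

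Following [18], write $x/\sqrt\lambda=T_1(g_1)$ and $y/\sqrt{1-\lambda}=T_2(g_2)$. The maps $T_i$ are the increasing triangular (Knothe) maps from the standard Gaussian law to the two conditional laws. Each $g_i$ is standard Gaussian, with entropy $h_G$, and $\mathbb E\log\det T_i'(g_i)=h^*-h_G$.

In contrast with [18], $g_1$ and $g_2$ may be dependent. They satisfy $h(g_1,g_2)\ge2h_G-\iota$. Let $a=\mathbb E\{g_1^\top g_2\}/L$. The maximum-entropy bound gives
$$h(g_1,g_2)\le2h_G+\frac L2\log(1-a^2),$$
so $a^2\le2\iota/L$.

Define the rotated pair
$$g=\sqrt\lambda\,g_1+\sqrt{1-\lambda}\,g_2,\qquad g'=\sqrt\lambda\,g_2-\sqrt{1-\lambda}\,g_1 .$$
Since $\mathbb E\|g'\|^2\le L(1+|a|)$,
$$h(g\mid g')=h(g_1,g_2)-h(g')\ge h_G-\iota-\frac{L|a|}2\ge h_G-\iota-\sqrt{L\iota}.$$

For fixed $g'$, the vector $x+y$ is an increasing triangular function of $g$, with Jacobian $\lambda T_1'+(1-\lambda)T_2'$. Change variables, and apply the concavity of the logarithm to each diagonal entry. This gives
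$$h(x+y)\ge h(x+y\mid g')\ge h(g\mid g')+h^*-h_G\ge h^*-\iota-\sqrt{L\iota}.$$
Subtracting $h(x)$ completes the proof. ∎

## Appendix D: Proof of Lemma 4

Let $\theta=(W^o_n,\dots,W^o_{n+b})$. Let $X$ be the regressors at the times $n<i\le n+b$, and let $Z$ be all the data at these times. Note that $X$ is independent of $(\theta,\mathcal F)$. All entropies and informations below are conditional on $\mathcal F$.

*Step 1: information in the whole block.* Project $w^o_{k,n}$ onto $\mathcal A_k$. Round the projection to a cubic lattice in $\mathcal A_k$ with origin $o_k$ and mesh $\sqrt{\delta/K}$, and call the result $a_k$. Set
$$\ell_k=\delta\big\lceil\|w^o_{k,n}-a_k\|^2/\delta\big\rceil\le\operatorname{dist}^2(w^o_{k,n},\mathcal A_k)+2\delta .$$

The point $a_k$ has fewer than $K$ integer coordinates. For fixed $\delta$ and bounded radius, their total mean square is $O(K)$. The integer $\ell_k/\delta$ has bounded mean. The joint entropy of all the $a_k$ and $\ell_k$ is therefore $O(K)=o(L)$.

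Given $\mathcal F$ and these variables, $d_k(i)-x_{k,i}a_k$ has second moment at most $\sigma_k^2+\ell_k+c\delta$. Indeed, the drift inside the block is conditionally centered and has energy at most $c\delta$. The maximum-entropy bound now gives
$$I(\theta;Z)\le\frac b2(\Lambda+c\delta)+o(L).\tag{19}$$

*Step 2: posterior samples.* Given $(\mathcal F,Z)$, draw $\theta^1,\dots,\theta^K$ independently from the conditional law of $\theta$, using new randomness. Then $\theta,\theta^1,\dots,\theta^K$ are conditionally i.i.d. We write $w^j_{k,i}$ for the components of $\theta^j$.

For $1\le j<K$, define a candidate record as follows. Its field $\mathcal F^j$ is generated by $\mathcal F$, $S_{n+b}$ and $\theta^1,\dots,\theta^j$. Its subspace for agent $k$ is the affine hull of $w^1_{k,n+b},\dots,w^j_{k,n+b}$, with base point $w^1_{k,n+b}$. Let $\Lambda^j$ be its potential.

Every candidate has property 1. It also has property 2, because the mean-square distance between two posterior samples is twice the minimum mean-square error.

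The state $S_{n+b}$ is a function of $(\mathcal F,Z)$. By exchangeability and conditional independence,
$$I(\theta;\mathcal F^j)=I(\theta;Z)-I(\theta^{j+1};Z\mid\theta^{1},\dots,\theta^j)+I(\theta^{j+1};S_{n+b}\mid\theta^1,\dots,\theta^j).$$
Sum over $j$. The last terms add up to at most $B\log2$. The subtracted terms add up to
$$I(\theta^2,\dots,\theta^K;Z\mid\theta^1)\ge I(\theta^1,\dots,\theta^K;X),$$
where we used $I(\theta^1;X)=0$. Thus
$$\sum_{j=1}^{K-1}I(\theta;\mathcal F^j)\le(K-1)I(\theta;Z)-I(\theta^1,\dots,\theta^K;X)+B\log2.\tag{20}$$

*Step 3: what the samples reveal about the regressors.* Let $V_{k,i}$ be the $L\times(K-1)$ matrix whose column $j$ is
$$\sqrt{\frac j{j+1}}\Big(w^{j+1}_{k,i}-\frac1j\sum_{l\le j}w^l_{k,i}\Big).$$
These columns are orthonormal contrasts of the samples. We use the variational inequality
$$\mathrm{KL}(\pi\|\pi_0)\ge\mathbb E_\pi f-\log\mathbb E_{\pi_0}e^f .$$
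Take $\pi$ to be the law of $X$ given $\mathcal F$ and the samples, $\pi_0$ the standard Gaussian law, and
$$f(X)=-\sum_{k,i}\frac{\|x_{k,i}V_{k,i}\|^2}{2\sigma_k^2}.$$
Evaluating the Gaussian integral yields
$$I(\theta^1,\dots,\theta^K;X)\ge\frac12\sum_{k,i}\mathbb E\Big[\log\det\Big(I+\frac{V_{k,i}^\top V_{k,i}}{\sigma_k^2}\Big)-\frac{\|x_{k,i}V_{k,i}\|^2}{\sigma_k^2}\Big].\tag{21}$$

For the second term, we have
$$\mathbb E\|x_{k,i}V_{k,i}\|^2=(K-1)\,\mathbb E\operatorname{Var}(x_{k,i}w^o_{k,i}\mid\mathcal F,Z).$$
Compare the conditional mean with the best linear estimate of $x_{k,i}(w^o_{k,i}-w_{k,n})$ from $d_k(i)-x_{k,i}w_{k,n}$. This shows that
$$\frac{\mathbb E\|x_{k,i}V_{k,i}\|^2}{\sigma_k^2}\le(K-1)\big[\beta_k(\mathrm{MSD}_k(n))+c\delta\big].\tag{22}$$

For the first term, note that $a\mapsto\log(1+a^2/\sigma_k^2)$ is $1/\sigma_k$-Lipschitz. By Mirsky's inequality for singular values, the log-determinant is $\sqrt K/\sigma_k$-Lipschitz in the Frobenius norm. Since
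$$\mathbb E\|V_{k,i}-V_{k,n+b}\|_F^2\le cK\delta,$$
replacing $V_{k,i}$ by $V_{k,n+b}$ changes its expectation by at most $cK\sqrt\delta$.

For any matrix $V$, the $j$th Cholesky pivot of $I+V^\top V/\sigma_k^2$ is at least $1+\Delta_j^2/\sigma_k^2$. Here $\Delta_j$ is the distance from column $j$ to the span of the earlier columns. For $V=V_{k,n+b}$,
$$\Delta_j^2=\frac j{j+1}\operatorname{dist}^2\big(w^{j+1}_{k,n+b},\operatorname{aff}\{w^1_{k,n+b},\dots,w^j_{k,n+b}\}\big).$$
Use exchangeability and $\prod_{j<K}j/(j+1)=1/K$. For each $i$, we obtain
$$\sum_k\mathbb E\log\det\Big(I+\frac{V_{k,i}^\top V_{k,i}}{\sigma_k^2}\Big)\ge\sum_{j=1}^{K-1}\Lambda^j-N\log K-cK\sqrt\delta.\tag{23}$$

*Step 4: choice of the record.* Combine (19)–(23) and divide by $K-1$. The average over $j$ of $I(\theta;\mathcal F^j)+\frac b2\Lambda^j$ is at most
$$\frac b2\Big[\Lambda+\sum_k\beta_k(\mathrm{MSD}_k(n))+c\sqrt\delta\Big]+\frac{B\log2+Nb\log K}{K-1}+o(L).$$
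The middle term is $o(L)$. Choose a value of $j$ that does no worse than the average. Since $W^o_{n+b}$ is a function of $\theta$, this candidate satisfies (10). ∎
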